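\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\op}{\mathrm{op}}
\DeclareMathOperator{\tr}{trace}
\DeclareMathOperator{\pol}{pol}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\Cov}{Cov}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\begin{document}

\title{On the Optimal Commensurability of Separate Embeddings}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Suppose that two correlated, high-dimensional Gaussian data sets describe the same objects, and that each must be embedded in $\R^k$ without access to the other. Separate principal components analyses may then leave a large Procrustean fitting-error. We determine how much of this ``incommensurability phenomenon'' is avoidable. We allow every measurable, randomized function of a data set's Gram matrix as an embedding, and we prove that one simple family is asymptotically optimal: keep the principal components that stand apart from the rest of the spectrum, and obtain the other coordinates by applying a spectral filter to a shared random seed. The underlying inequality holds in every dimension and for every joint covariance with canonical correlations below one. For spherical covariance we obtain the exact limiting frontier between explained variance and fitting-error. In particular, every separate embedding that asymptotically explains as much variance as principal components analysis is then maximally incommensurate.
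\end{abstract}

\section{Overview and Outline}

When two large data sets on the same objects are held in different places, it is natural to reduce the dimension of each where it sits, and to align the results afterwards. Fishkind, Shen, Park and Priebe \cite{FSPP} showed what can go wrong when the reduction is principal components analysis (PCA). They expressed the limiting Procrustean fitting-error through the distance between the two projection subspaces, and they showed experimentally that this distance can be large, even for highly correlated data, if there is no spectral gap. Their motivating question was broader: which processing can usefully be carried out separately, ahead of a joint inference? An analysis of PCA does not tell us whether the fault lies with PCA or with separateness itself.

We answer this question for Gaussian data, for a fixed embedding dimension, and for all embeddings computed from Gram matrices. This class includes every method that works from interpoint distances, such as multidimensional scaling and the usual manifold learning algorithms. We assume no linearity, continuity or computational efficiency, and we permit shared randomness.

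In Section \ref{tale} we return to the Two Scientists of \cite{FSPP} and state Theorem \ref{frontier}, which gives the exact trade-off available to them. Our main result, Theorem \ref{main}, is stated and proved in Section \ref{general}. It matches an arbitrary pair of separate embeddings with a pair of seeded spectral embeddings, and we deduce Theorem \ref{frontier} from it. Section \ref{illus} illustrates the results.

\subsection{Background, and a practical lesson}

The tension between fidelity to each data set and commensurability across data sets was formulated in \cite{PMMA}, and was studied for joint embeddings in \cite{AP}. For PCA itself much is now known. Overlaps between the eigenvectors of correlated random matrices are computed in \cite{BBP}, the noise sensitivity of eigenvectors is quantified in \cite{BLZ}, \cite{Wang}, \cite{ZK}, and distances between independently estimated principal subspaces are found in \cite{CY}. These works analyze a given procedure. We know of no earlier result that identifies the optimum over all procedures.

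Our question is closer in spirit to Borell's noise stability theorem \cite{Borell}, to the optimality of correlated sampling \cite{BGHKRS}, and to lower bounds for stable optimization algorithms \cite{GJW}. The difficulty special to our setting is that the Procrustes rotation is chosen after \emph{both} embeddings have been seen. Thus the objective is not bilinear, and the embeddings can be highly commensurate even when none of their coordinates is stable under noise.

The optimal procedure is not itself new. Applying a spectral filter to a random matrix is the compressive spectral embedding of Ramasamy and Madhow \cite{RM}, who proposed it to save computation. The lesson of the present manuscript is that, when the random matrix is shared, this is also the right way to prepare for a later alignment.

\section{A second Tale of Two Scientists \label{tale}}

Let $Z,Z',Z''$ be independent $m\times n$ matrices of independent standard normal entries, and fix $\gamma\in(0,1)$. As in \cite{FSPP}, two scientists record the signal $Z$ with error, obtaining
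\[
X=\gamma Z+\sqrt{1-\gamma^2}\,Z', \qquad Y=\gamma Z+\sqrt{1-\gamma^2}\,Z''.
\]
Corresponding entries of $X$ and $Y$ have correlation $\rho:=\gamma^2$. The number $m$ of features is comparable to the number $n$ of objects: $m/n\to c\in(0,\infty)$ as $n\to\infty$. The embedding dimension $k$ is fixed.

The scientists may agree beforehand on their methods and on a random seed, but their reports may not depend on a coordinate system for the features. So the first scientist computes a matrix $F\in\R^{n\times k}$, with one row per object, from the seed and the Gram matrix $A:=X^TX$. The second computes $G\in\R^{n\times k}$ from the seed and $B:=Y^TY$. For this section, the reports are \emph{whitened}, meaning that $F^TF=G^TG=I_k$. Their Procrustean fitting-error is
\[
\epsilon(F,G):=\min_{Q\in\R^{k\times k}:\,Q^TQ=I_k}\|FQ-G\|_F ,
\]
so that $0\le\epsilon^2\le 2k$. The \emph{fidelities} of the reports are
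\[
\frac{\E\|XF\|_F^2}{kn}\qquad\text{and}\qquad\frac{\E\|YG\|_F^2}{kn}.
\]
Here $\|XF\|_F^2$ is the sum of squares explained by regressing the features on the embedding. Fidelity also determines how much of the signal is explained, since $\E\|ZF\|_F^2=\rho\,\E\|XF\|_F^2+(1-\rho)km$.

If both scientists ignore their data and report the same matrix, the error is zero and the fidelity tends to $c$. PCA maximizes the fidelity, which then tends to $\lambda_+:=(1+\sqrt c)^2$. What can be achieved in between?

For a square-summable real sequence $a=(a_0,a_1,\ldots)$ and for $\lambda<\lambda_+$, define
\begin{equation}\label{Edef}
J(a):=\sum_{d\ge0}(\sqrt c\,a_d+a_{d+1})^2,\quad
\cE(\lambda):=\inf\Big\{\sum_{d\ge0}(1-\rho^{2d})a_d^2:\ \sum_{d\ge 0} a_d^2=1,\ J(a)\ge\lambda\Big\}.
\end{equation}
Write $\pol(M):=M(M^TM)^{-1/2}$ for the polar factor of a matrix of full column rank.

\begin{theorem}\label{frontier}
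Fix $\lambda<\lambda_+$. The infimum of $\frac1{2k}\E\,\epsilon^2(F,G)$, over all pairs of whitened reports with both fidelities at least $\lambda$, converges to $\cE(\lambda)$ as $n\to\infty$. Moreover, let $\Omega\in\R^{n\times k}$ be a shared matrix of independent standard normal entries. For every $\delta>0$ there is a polynomial $\pi$ such that, for all large $n$, the reports
\[
F=\pol\big(\pi(A/n)\,\Omega\big),\qquad G=\pol\big(\pi(B/n)\,\Omega\big)
\]
have fidelities at least $\lambda$ and satisfy $\frac1{2k}\E\,\epsilon^2(F,G)\le\cE(\lambda)+\delta$.
\end{theorem}

We prove Theorem \ref{frontier} in Section \ref{special}. In Section \ref{illus} we will see that $\cE(\lambda)\to1$ as $\lambda\uparrow\lambda_+$, however accurate the measurements are, but that a modest sacrifice of fidelity can remove almost all of the error.

\section{The optimality of seeded spectral embeddings \label{general}}

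We first describe the general setting and collect the facts that the proofs will use.

\subsection{The general setting and preliminaries \label{setting}}

Let $X\in\R^{m\times n}$ and $Y\in\R^{m'\times n}$, where the columns of $\bigl[\begin{smallmatrix}X\\ Y\end{smallmatrix}\bigr]$ are independent copies of a centered Gaussian vector $\bigl[\begin{smallmatrix}{\bf X}\\ {\bf Y}\end{smallmatrix}\bigr]$. We assume only that the canonical correlations between ${\bf X}$ and ${\bf Y}$ are at most some $\rho<1$. Put $A:=X^TX$ and $B:=Y^TY$, and let $k\le n$.

A \emph{pair of separate embeddings} is a pair of measurable functions $F=F(A,\omega)$ and $G=G(B,\omega)$, with values in $\R^{n\times k}$, scaled so that $\|F\|_F^2\le k$ and $\|G\|_F^2\le k$. Here $\omega$ is any random element independent of the data; it carries all shared and private randomness. With $\|\cdot\|_*$ denoting the sum of the singular values,
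\begin{equation}\label{proc}
\epsilon^2(F,G)=\|F\|_F^2+\|G\|_F^2-2\|F^TG\|_* .
\end{equation}

Write $A=U\Lambda U^T$ and $B=V\Lambda'V^T$, with the eigenvalues in nonincreasing order. The orthogonal matrices $U=[u_1|\cdots|u_n]$ and $V=[v_1|\cdots|v_n]$ are chosen uniformly and independently among those that give such decompositions. The overlap matrix is $O:=U^TV$, and for $0\le r<k$ we set
\[
\kappa_r:=\max\{|O_{ij}|:\ i>r\ \text{or}\ j>r\}.
\]
Thus $\kappa_r$ is small when, beyond the first $r$, no principal component of either data set has a counterpart in the other. Section \ref{bounds} shows that this follows from a lack of spectral gaps.

The \emph{profiles} of $F$ and $G$ record how they distribute their mass over the principal components:
\[
p_i:=\E\big[\,|F^Tu_i|^2\ \big|\ \Lambda\big],\qquad q_j:=\E\big[\,|G^Tv_j|^2\ \big|\ \Lambda'\big].
\]
Let $p:=\diag(p_1,\ldots,p_n)$ and $q:=\diag(q_1,\ldots,q_n)$; both have trace at most $k$. Let $\Omega\in\R^{n\times(k-r)}$ be a fresh shared seed with independent $N(0,\frac1{k-r})$ entries. The \emph{seeded spectral embedding} associated with $F$ is
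\begin{equation}\label{sharp}
F^\sharp:=\Big[\ \sqrt{p_1}\,u_1\ \Big|\ \cdots\ \Big|\ \sqrt{p_r}\,u_r\ \Big|\ \sum_{i>r}\sqrt{p_i}\,u_iu_i^T\,\Omega\ \Big]\in\R^{n\times k},
\end{equation}
and $G^\sharp$ is defined likewise from $q$, $V$ and the same $\Omega$. These are computed separately. Since the mean of $|F^{\sharp T}u_i|^2$ over $\Omega$ is $p_i$, every nonnegative Borel function $g$ satisfies
\begin{equation}\label{fid}
\E\tr F^{\sharp T}g(A)F^\sharp=\E\tr F^Tg(A)F .
\end{equation}
In particular $F^\sharp$ has the same mean square norm and the same fidelity as $F$.

\medskip
\noindent{\bf Invariance.} For each orthogonal $R$, the law of $(X,Y,U,V)$ equals that of $(XR^T,YR^T,RU,RV)$. Hence $U$ is Haar distributed and independent of $(XU,YU,O)$, and so of $\zeta:=(\Lambda,\Lambda',O)$. Suppressing the dependence on $\Lambda,\Lambda',\omega$, put
\[
\varphi(U):=U^TF(U\Lambda U^T,\omega),\qquad \psi(V):=V^TG(V\Lambda'V^T,\omega).
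\]
Then, for every diagonal matrix $W$ of signs,
\begin{equation}\label{coords}
F^TG=\varphi(U)^TO\,\psi(UO),\qquad \varphi(UW)=W\varphi(U),\qquad \psi(VW)=W\psi(V).
\end{equation}
Given $\zeta$, the $i$th rows of $\varphi$ and $\psi$ have mean square norms $p_i$ and $q_i$. So the profiles are Haar averages, and can be formed without knowing the covariance.

\medskip
\noindent{\bf Gaussian facts.} See \cite{Janson}. Functions take values in Euclidean spaces, $|\cdot|$ is the Euclidean norm, and $\|f\|_2:=(\E|f|^2)^{1/2}$. A \emph{$t$-perturbation} of a standard Gaussian array $M$ is $M_t:=e^{-t}M+\sqrt{1-e^{-2t}}\,\widehat M$, where $\widehat M$ is an independent copy of $M$. The operator $T_tf(M):=\E[f(M_t)\mid M]$ multiplies the Hermite component of degree $j$ by $e^{-tj}$. Similarly, if $a(X)$ is orthogonal to all polynomials in $X$ of degree at most $D$, then
\begin{equation}\label{mehler}
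|\E\langle a(X),b(Y)\rangle|\le\rho^{D+1}\|a\|_2\|b\|_2 .
\end{equation}
A polynomial $f$ of degree at most $D$ in a standard Gaussian array satisfies
\begin{equation}\label{hyper}
\|\nabla f\|_2\le\sqrt D\,\|f\|_2,\qquad (\E|f|^4)^{1/4}\le 3^{D/2}\|f\|_2 .
\end{equation}

\noindent{\bf Matrix facts.} An $L$-Lipschitz real function, applied to symmetric matrices, is $L$-Lipschitz in the Frobenius norm. The same holds for an odd $L$-Lipschitz function applied to the singular values of a matrix. Also, if random matrices $x,y$ satisfy $\E xx^T\preceq P$ and $\E yy^T\preceq S$, then for any fixed matrix $K$,
\begin{equation}\label{bures}
\E\|x^TKy\|_*\le\|P^{1/2}KS^{1/2}\|_* .
\end{equation}
To see this standard inequality, write $x=P^{1/2}x_0$ and $y=S^{1/2}y_0$ with $\E x_0x_0^T\preceq I$ and $\E y_0y_0^T\preceq I$. If $\sum_i\sigma_ib_ib_i'^T$ is a singular value decomposition of $P^{1/2}KS^{1/2}$, the left side is at most $\sum_i\sigma_i\,\E(|x_0^Tb_i|\,|y_0^Tb_i'|)\le\sum_i\sigma_i$.

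\subsection{The result \label{result}}

Let $O_r$ be the matrix that agrees with $O$ in the upper left $r\times r$ block and is zero elsewhere.

\begin{theorem}\label{main}
For every $k$, every $\rho<1$ and every $\delta>0$ there is a constant $C=C(k,\rho,\delta)$ such that, in the setting of Section \ref{setting}, every pair of separate embeddings and every $0\le r<k$ satisfy
\begin{equation}\label{mainineq}
\E\|F^TG\|_*\ \le\ \E\Big[\,\|p^{1/2}O_r\,q^{1/2}\|_*+\sum_{i,j>r}O_{ij}^2\sqrt{p_iq_j}\,\Big]+\delta+C\,\E\kappa_r .
\end{equation}
Consequently the seeded spectral embeddings, which have the same fidelities as $F$ and $G$, satisfy
\begin{equation}\label{maincor}
\E\,\epsilon^2(F^\sharp,G^\sharp)\ \le\ \E\,\epsilon^2(F,G)+2\delta+2C\,\E\kappa_r .
\end{equation}
\end{theorem}

The constant does not depend on $n$, $m$, $m'$, the covariance or the embeddings. So along any sequence of models with $k,\rho$ fixed and $\E\kappa_r\to0$, seeded spectral embeddings are asymptotically optimal.

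For comparison, (\ref{bures}) alone bounds $\E\|F^TG\|_*$ by $\E\|p^{1/2}Oq^{1/2}\|_*$. By the inequality of \cite{AY}, this locates the optimal square error within a factor of two, but it is not sharp. If $r=0$ and the profiles are flat on two spectral subspaces, that bound sums the cosines of their principal angles, whereas (\ref{mainineq}) sums the \emph{squared} cosines.

Four lemmas precede the proof. Lemmas \ref{high}, \ref{low} and \ref{perturb} show that the two eigenbases may be perturbed independently at little cost. Lemma \ref{key} produces the squared overlaps. Let $\cP_D$ be the space of polynomials of degree at most $D$ in the entries of $U$, regarded as a subspace of $L^2$ of Haar measure. It is invariant under translations. Vector-valued functions are treated entrywise.

\begin{lemma}\label{high}
If $\alpha(\cdot,\Lambda)$ is orthogonal to $\cP_D$ for every $\Lambda$, then
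$|\E\langle\alpha(U,\Lambda),\beta(V,\Lambda')\rangle|\le\rho^{D+1}\|\alpha\|_2\|\beta\|_2$ for every $\beta$.
\end{lemma}

\noindent{\bf Proof of Lemma \ref{high}:} Put $a:=\E[\alpha\mid X]$ and $b:=\E[\beta\mid Y]$. The eigenbases are chosen independently given the data, so $\E\langle\alpha,\beta\rangle=\E\langle a,b\rangle$. Now condition on $XU$, which determines $\Lambda$ and is independent of $U$. A polynomial of degree at most $D$ in $X=(XU)U^T$ becomes an element of $\cP_D$, and is thus orthogonal to $\alpha$. Hence $a$ is orthogonal to all such polynomials, and (\ref{mehler}) applies. $\qed$

\medskip
Let $M$ be an $n\times n$ standard Gaussian matrix, and put $R_t:=\pol(M_t)\pol(M)^T$. The law of $(M,M_t)$ is invariant under orthogonal multiplication on either side. Right invariance shows that $\pol(M)$ is Haar distributed and independent of $R_t$. Left invariance shows that the law of $R_t$ is invariant under conjugation. Define $\cR_tf(U):=\E f(R_tU)$. This is a contraction which preserves $\cP_D$ and its orthogonal complement.

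\begin{lemma}\label{low}
There is a function $\theta(t)$, not depending on $n$ and tending to $0$ as $t\to0$, such that $\|\cR_tf-f\|_2\le D\,\theta(t)\|f\|_2$ for all $f\in\cP_D$.
\end{lemma}

\noindent{\bf Proof of Lemma \ref{low}:} Let $\theta_n^2:=\frac1n\E\|R_t-I\|_F^2$. By conjugation invariance, $\E(R_t-I)^T(R_t-I)=\theta_n^2I$. Replacing one tensor factor at a time, we get $\E|R_t^{\otimes j}x-x|\le j\theta_n|x|$ for every $x\in(\R^n)^{\otimes j}$, and the same holds for $R_t^{-1}$. The translation representation on $\cP_D$ is a quotient of a direct sum of the representations $(\R^n)^{\otimes j}$ with $j\le D$, so it is orthogonally equivalent to a subrepresentation of that sum. Therefore $\|\cR_tf-f\|_2\le D\theta_n\|f\|_2$.

It remains to bound $\theta(t):=\sup_n\theta_n$. Let $\mu(s)$ be the supremum over $n$ of the expected fraction of the singular values of $M$ that lie below $s\sqrt n$. Then $\mu(s)\to0$ as $s\to0$, by the quarter-circle law for large $n$ and by almost sure invertibility for each fixed $n$. Replace each singular value $\sigma$ of $M$ by $\min(\sigma/(s\sqrt n),1)$. The result is a $1/(s\sqrt n)$-Lipschitz function of $M$, whose mean square Frobenius distance from $\pol(M)$ is at most $n\mu(s)$. Since $\E\|M_t-M\|_F^2\le2tn^2$, we obtain $\theta_n\le2\sqrt{\mu(s)}+\sqrt{2t}/s$. Take $s=t^{1/4}$. $\qed$

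\begin{lemma}\label{perturb}
Let $M$ be independent of $(\zeta,\omega)$, and let $M',M''$ be $t$-perturbations of $M$ that are independent given $M$. For each $\delta>0$ there is a $t=t(k,\rho,\delta)>0$ such that
\[
\E\|F^TG\|_*\le\E\big\|\varphi(\pol M')^TO\,\psi(\pol(M''O))\big\|_*+\delta .
\]
\end{lemma}

\noindent{\bf Proof of Lemma \ref{perturb}:} The pair $(M'',M')$ has the law of $(M,M_{2t})$, and $\pol(M''O)=\pol(M'')O$. So we must compare the $k\times k$ matrices
\[
\varphi(U)^TO\psi(V)\qquad\text{and}\qquad\varphi(R_{2t}U)^TO\psi(V),
\]
where $R_{2t}$ is independent of everything else. Both have Frobenius norm at most $k$. On this compact set, $\|\cdot\|_*$ is uniformly within $\delta/3$ of a polynomial that depends only on $k$ and $\delta$. It therefore suffices to show, for each monomial, that the difference of its two expectations tends to $0$ as $t\to0$, at a rate depending only on $k$, $\rho$ and the degree.

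Fix $\omega$. A monomial of degree $l$ in the entries of $\varphi^TO\psi$ equals $\langle\alpha(U),O^{\otimes l}\beta(V)\rangle$, where $\alpha$ and $\beta$ are tensor products of $l$ columns of $\varphi$ and of $\psi$. Thus $|\alpha|,|\beta|\le k^{l/2}$, and the difference of expectations is
\[
\E\big\langle U^{\otimes l}(\cR_{2t}\alpha-\alpha)(U),\ V^{\otimes l}\beta(V)\big\rangle .
\]
Take $D\ge l$ and, for each $\Lambda$, split $\alpha$ into its components in $\cP_D$ and in $\cP_D^\perp$. By Lemma \ref{low}, the first contributes at most $k^lD\theta(2t)$ in absolute value. Multiplication by $U^{\otimes l}$ maps $\cP_D^\perp$ into $\cP_{D-l}^\perp$, so by Lemma \ref{high} the second contributes at most $2k^l\rho^{D-l+1}$. Choose $D$ large, and then $t$ small. $\qed$

\medskip
The next lemma is a weighted form of the integration by parts behind the isometry formula for Skorokhod integrals \cite{Nualart}.

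\begin{lemma}\label{key}
Let $N$ be a standard Gaussian matrix with $n$ columns. Let $f,g$ be polynomials in $N$ of degree at most $D$ with values in $\R^{n\times n}$, whose $i$th rows $f_i,g_i$ are odd functions of the $i$th column of $N$, for every $i$. Let $O$ be a fixed orthogonal matrix, let $K$ be a fixed matrix with all $|K_{ij}|\le\kappa$, and let $Q=Q(N)$ be measurable with $\|Q\|_\op\le1$. Then
\[
\E\tr Q^Tf(N)^TK\,g(NO)\ \le\ \sum_{i,j}|K_{ij}O_{ij}|\,\|f_i\|_2\|g_j\|_2+C_D\,\kappa\,\|Q\|_2\|f\|_2\|g\|_2 ,
\]
where $C_D$ depends only on $D$.
\end{lemma}

\noindent{\bf Proof of Lemma \ref{key}:} Let $\partial_{ai}:=\partial/\partial N_{ai}$, whose adjoint is $\partial_{ai}^*=N_{ai}-\partial_{ai}$. The operator $L_i:=\sum_a\partial_{ai}^*\partial_{ai}$ multiplies a product of Hermite polynomials by its degree in the $i$th column. By oddness, this degree is at least $1$ in every term of $f_i$. So $x_{ai}:=\partial_{ai}L_i^{-1}f_i$ is well defined, and
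\[
f_i=\sum_a\partial_{ai}^*x_{ai},\qquad \sum_a\|x_{ai}\|_2^2=\E\langle f_i,L_i^{-1}f_i\rangle\le\|f_i\|_2^2 .
\]
Let $\partial'_{bj}:=\sum_iO_{ij}\partial_{bi}$ be the partial derivatives in the coordinates $NO$. In the same way, $g_j(NO)=\sum_b\partial_{bj}'^{*}y_{bj}$ with $\sum_b\|y_{bj}\|_2^2\le\|g_j\|_2^2$. The quantity to be bounded is
\[
\sum_{a,i,b,j}K_{ij}\,\E\langle\partial_{ai}^*x_{ai},\ \bar Q\,\partial_{bj}'^{*}y_{bj}\rangle ,
\]
where we have replaced $Q$, without changing the value, by its projection $\bar Q$ onto the polynomials of degree at most $2D$.

Consider one summand, and drop the indices from $x,y,\partial,\partial'$. We have $\partial\partial'^*-\partial'^*\partial={\bf 1}_{a=b}O_{ij}$, so two integrations by parts give
\begin{align*}
\E\langle\partial^*x,\bar Q\partial'^*y\rangle={}&{\bf 1}_{a=b}O_{ij}\,\E\langle x,\bar Qy\rangle
+\E\langle\partial'x,(\partial\bar Q)y\rangle+\E\langle x,(\partial'\partial\bar Q)y\rangle\\
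&+\E\langle\partial'x,\bar Q\,\partial y\rangle+\E\langle x,(\partial'\bar Q)\partial y\rangle .
\end{align*}
In the first term we may put $Q$ back in place of $\bar Q$. As $\|Q\|_\op\le1$, these terms contribute at most $\sum_{i,j}|K_{ij}O_{ij}|\,\|f_i\|_2\|g_j\|_2$ in total.

For the other four terms, use $|K_{ij}|\le\kappa$ and apply the Cauchy--Schwarz inequality to the sum over $(a,i,b,j)$. With $x$ and $y$ now denoting the whole arrays, they contribute at most
\[
\kappa\,\E\Big[\,|\nabla x|\,|\nabla\bar Q|\,|y|+|x|\,|\nabla^2\bar Q|\,|y|+|\nabla x|\,|\bar Q|\,|\nabla y|+|x|\,|\nabla\bar Q|\,|\nabla y|\,\Big].
\]
By H\"older's inequality with exponents $4,2,4$ and by (\ref{hyper}), this is at most $C_D\kappa\|Q\|_2\|f\|_2\|g\|_2$. $\qed$

\medskip
Lemma \ref{key} cannot be applied to $\varphi$ and $\psi$ directly. Multiplying $F$ on the right by an erratic, data-dependent rotation leaves $\epsilon$ unchanged, so $\varphi$ need not be close to any polynomial of low degree. The proof of the theorem first removes this freedom.

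\medskip
\noindent{\bf Proof of Theorem \ref{main}:} Take $t$ from Lemma \ref{perturb}, applied with $\delta/3$. Write $\varphi':=\varphi(\pol M')$ and $\psi':=\psi(\pol(M''O))$. Until the last step, we condition on $\zeta$ and $\omega$.

\emph{Step 1: Passing to canonical square roots.} Regard $\varphi$ and $\psi$ as functions of $M$ through $\pol(M)$, and define $P(\cdot):=T_t[\varphi\varphi^T]$ and $S(\cdot):=T_t[\psi\psi^T]$. In this step abbreviate $P=P(M)$ and $S=S(MO)$. Given $M$, the matrices $\varphi'$ and $\psi'$ are independent, with $\E[\varphi'\varphi'^T\mid M]=P$ and $\E[\psi'\psi'^T\mid M]=S$. Both $P$ and $S$ have trace at most $k$.

Let $\tau:=(\delta/6k)^2$, and let $\Pi,\Pi'$ be the spectral projections of $P,S$ for the eigenvalues above $\tau$. Their ranks are at most $k/\tau$. Decompose
\[
O=\Pi O\Pi'+(I-\Pi)O+\Pi O(I-\Pi').
\]
By conditional independence,
\[
\E\big[\|\varphi'^T(I-\Pi)O\psi'\|_F^2\ \big|\ M\big]=\tr\big((I-\Pi)P\,OSO^T\big)\le\tau k ,
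\]
and the same bound holds for the third piece. On $k\times k$ matrices $\|\cdot\|_*\le\sqrt k\|\cdot\|_F$. Treating the first piece by (\ref{bures}), we get
\[
\E\big[\|\varphi'^TO\psi'\|_*\ \big|\ M\big]\le\|P^{1/2}\Pi O\Pi'S^{1/2}\|_*+2k\sqrt\tau=\|\Pi\,h(P)\,O\,h(S)\,\Pi'\|_*+\delta/3 ,
\]
where $h(x):=\min(\sqrt x,\,x/\sqrt\tau)$, a $\tau^{-1/2}$-Lipschitz function on $[0,\infty)$.

\emph{Step 2: Restoring oddness.} Form $N\in\R^{(n+1)\times n}$ by appending an independent standard Gaussian row $\xi$ to $M$, and define
\[
\tilde f(N):=h(P(M))\diag(\sign\xi),\qquad \tilde g(N):=h(S(M))\diag(\sign\xi).
\]
By (\ref{coords}), $P(MW)=WP(M)W$ for every diagonal sign matrix $W$. Hence $\tilde f(NW)=W\tilde f(N)$. Also $\tilde f\tilde f^T\preceq P(M)$. The corresponding statements hold for $\tilde g$. Take the partial isometry in the polar decomposition of $\Pi h(P)Oh(S)\Pi'$, and multiply it on the left by $\diag(\sign\xi)$ and on the right by $\diag(\sign(\xi O))$. This gives a matrix $Q(N)$ with $\|Q\|_\op\le1$ and $\|Q\|_F^2\le k/\tau$ such that
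\begin{equation}\label{step2}
\E\|\varphi'^TO\psi'\|_*\le\E\tr Q^T\tilde f(N)^TO\,\tilde g(NO)+\delta/3 .
\end{equation}

\emph{Step 3: Truncating the degree.} Since $\|\varphi\varphi^T\|_F\le k$, for $s>0$ we have
\[
\E\|P(M)-P(M_s)\|_F^2\le k^2\sup_{j\ge0}2(1-e^{-sj})e^{-2tj}\le k^2s/t .
\]
An entry of $\xi$ changes sign under an $s$-perturbation with probability $\frac1\pi\arccos e^{-s}\le\sqrt s$. Therefore
\[
\E\|\tilde f(N)-\tilde f(N_s)\|_F^2\le\frac{2k^2s}{\tau t}+8k\sqrt s .
\]
Let $f,g$ be the projections of $\tilde f,\tilde g$ onto the polynomials of degree at most $D$. When $s=1/D$, the left side above is at least $2(1-e^{-1})\|\tilde f-f\|_2^2$. So we can choose $D=D(k,\rho,\delta)$ such that $\|\tilde f-f\|_2$ and $\|\tilde g-g\|_2$ are at most $\delta/(6\sqrt k)$. Since $Q$ and $O$ are contractions, replacing $\tilde f,\tilde g$ by $f,g$ in (\ref{step2}) costs at most a further $\delta/3$.

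The projection preserves the identity $f(NW)=Wf(N)$. So $f_i$ is odd in the $i$th column of $N$ and even in every other column, and in particular distinct rows of $f$ are orthogonal in $L^2$. Moreover $\|f_i\|_2^2\le\E P(M)_{ii}$, whose average over $\omega$ is $p_i$. Thus
\begin{equation}\label{rows}
\E[ff^T\mid\zeta]\preceq p,\qquad\text{and likewise}\qquad \E[gg^T\mid\zeta]\preceq q .
\end{equation}

\emph{Step 4: Conclusion.} Write $O=O_r+K$, so that all $|K_{ij}|\le\kappa_r$. Given $\zeta$, by (\ref{bures}) and (\ref{rows}), the part $O_r$ contributes at most $\|p^{1/2}O_rq^{1/2}\|_*$ to the mean of $\tr Q^Tf(N)^TOg(NO)$. For the part $K$, apply Lemma \ref{key} for each $\omega$, and average over $\omega$ using the Cauchy--Schwarz inequality. It contributes at most
\[
\sum_{i>r\text{ or }j>r}O_{ij}^2\sqrt{p_iq_j}+C_D\,\kappa_r\,k\sqrt{k/\tau}.
\]
The terms with $i\le r<j$ add up to at most $\kappa_r\sum_{i\le r}\sqrt{p_i}\sum_j|O_{ij}|\sqrt{q_j}\le\kappa_rk\sqrt r$, and similarly for $j\le r<i$. Averaging over $\zeta$ proves (\ref{mainineq}).

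Finally, by testing against block diagonal orthogonal matrices, $\|F^{\sharp T}G^\sharp\|_*$ is at least the sum of the singular values of its upper left $r\times r$ block plus the trace of its lower right block. The former is $\|p^{1/2}O_rq^{1/2}\|_*$, and the mean of the latter over $\Omega$ is $\sum_{i,j>r}O_{ij}^2\sqrt{p_iq_j}$. So (\ref{maincor}) follows from (\ref{proc}), (\ref{fid}) and (\ref{mainineq}). $\qed$

\subsection{Bounds for $\kappa_r$ \label{bounds}}

A principal component whose singular value has many close neighbors has no counterpart in the other data set. The proof adapts the delocalization argument of Erd\H os, Schlein and Yau \cite{ESY}. Write $s_j:=|Yv_j|$.

\begin{proposition}\label{deloc}
Suppose that $\Cov({\bf Y}\mid{\bf X})\preceq\!\!\!\!\!\!\phantom{\preceq}\infty$ has smallest eigenvalue at least $\sigma^2>0$, and let $1\le L<\min(m',n)$. Let $w_j$ be the least $w$ such that $L+1$ positive singular values of $Y$ lie within $w$ of $s_j$. With probability at least $1-n^2e^{-L/16}$, we have $O_{ij}^2\le 8w_j^2/(\sigma^2L)$ for all $i$ and $j$.
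\end{proposition}

\noindent{\bf Proof of Proposition \ref{deloc}:} Condition on $(X,U)$ and fix $i$. Let $y:=Yu_i$, and let $\tilde Y$ be the restriction of $Y$ to $u_i^\perp$. Denote the singular values of $\tilde Y$ by $t_a$, with left and right singular vectors $z_a$ and $z_a'$. The vector $y$ is Gaussian with covariance at least $\sigma^2I$, and is independent of $\tilde Y$. By Anderson's inequality and the chi-square lower tail bound, for any run $\mathcal I$ of $L$ consecutive indices,
\[
\Pr\Big(\sum_{a\in\mathcal I}\langle z_a,y\rangle^2\le\sigma^2L/2\Big)\le e^{-L/16}.
\]
We exclude these events for all $i$ and $\mathcal I$.

Fix $j$, and let $z:=Yv_j/s_j$, with $z:=0$ if $s_j=0$. Put $\alpha_a:=\langle z_a,z\rangle$ and $\beta_a:=\langle z_a',v_j\rangle$. The equations $Yv_j=s_jz$ and $Y^Tz=s_jv_j$ give $O_{ij}\langle z_a,y\rangle+t_a\beta_a=s_j\alpha_a$ and $t_a\alpha_a=s_j\beta_a$. Hence
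\[
O_{ij}\langle z_a,y\rangle=(s_j-t_a)(\alpha_a+\beta_a).
\]
By interlacing there is a run $\mathcal I$ on which $|s_j-t_a|\le w_j$. Squaring and summing over $\mathcal I$ yields $O_{ij}^2\,\sigma^2L/2\le4w_j^2$. $\qed$

\begin{proposition}\label{spiked}
Suppose that $m/n\to c$ and $m'/n\to c'$ with $c,c'\in(0,\infty)$, that $\rho<1$ and $r$ are fixed, and that $\Cov({\bf X})-I$ and $\Cov({\bf Y})-I$ are positive semidefinite of rank at most $r$. Then $\E\kappa_r\to0$.
\end{proposition}

\noindent{\bf Proof of Proposition \ref{spiked}:} By symmetry, and since $\kappa_r\le1$, it suffices to show that $\max_{i}\max_{j>r}|O_{ij}|\to0$ in probability. We may take $\sigma^2=1-\rho^2$ in Proposition \ref{deloc}.

The matrix $B$ is a standard Wishart matrix plus a positive semidefinite matrix of rank at most $r$. We use Weyl's inequalities, the Marchenko--Pastur law, and the convergence of the extreme singular values of a standard Gaussian matrix \cite{BS}. Together they show that the positive $s_j/\sqrt n$ with $j>r$ lie within $o(1)$ of the interval $[\,|1-\sqrt{c'}|,\,1+\sqrt{c'}\,]$. They also show that the limiting density of these values is positive inside the interval, and vanishes no faster than a square root at its ends. So there is a $c_1>0$ such that, for each small fixed $w$ and with probability tending to one, each such $s_j$ has more than $c_1w^{3/2}n$ positive singular values within $w\sqrt n$ of it. Proposition \ref{deloc} then bounds $O_{ij}^2$ by a constant times $\sqrt w$, and $w$ is arbitrary.

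It remains to treat the indices with $s_j=0$. If $c'>1$ there are eventually none. If $c'=1$ then $0$ belongs to the interval, and the same argument applies. If $c'<1$ then, given $(X,Y,U)$, each such $v_j$ is uniform on the unit sphere of a space of dimension $n-m'$. These overlaps are therefore all at most a constant times $\sqrt{\log n/n}$, with probability tending to one. $\qed$

\subsection{The spherical case \label{special}}

We return to the setting of Section \ref{tale}. First, $\cE$ is continuous on $(-\infty,\lambda_+)$. Indeed, long constant blocks show that the infimum in (\ref{Edef}) is over a nonempty set, and we may restrict it to $a\ge0$. In the variables $a_d^2$ the objective is linear and $J$ is concave, so $\cE$ is convex.

Next we record a finite-dimensional form of the Fock space model of the Marchenko--Pastur law (compare \cite{Ansh}). Let $\partial_{ab}:=\partial/\partial X_{ab}$. For functions $H(X)\in\R^{n\times n}$ and $K(X)\in\R^{m\times n}$, with rows $H_b$ and $K_a$, define
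\[
(\ell H)_a:=\sum_{b=1}^n\partial_{ab}^*H_b,\qquad (\ell'K)_b:=\sum_{a=1}^m\partial_{ab}^*K_a .
\]
Both operators raise the Hermite degree by one. Since $X_{ab}=\partial_{ab}^*+\partial_{ab}$,
\begin{equation}\label{ladder}
XH=\ell H+\ell'^*H,\qquad X^TK=\ell'K+\ell^*K .
\end{equation}
Integration by parts gives $\|\ell H\|_2^2=m\|H\|_2^2+\sum_{a,b,b'}\E\langle\partial_{ab'}H_b,\partial_{ab}H_{b'}\rangle$, and the last sum is at most $\|\nabla H\|_2^2$ in absolute value. The same computation applies to $\ell'$. So, on functions of Hermite degree $j$,
\begin{equation}\label{isom}
\|\ell^*\ell-m\|_\op\le j,\qquad\|\ell'^*\ell'-n\|_\op\le j .
\end{equation}

\noindent{\bf Proof of Theorem \ref{frontier}:} \emph{The lower bound.} For each $n$, take whitened reports with fidelities at least $\lambda$. Let $\Phi:=k^{-1/2}Up^{1/2}U^T$ and $\Phi':=k^{-1/2}Vq^{1/2}V^T$. The profile is constant on each eigenspace, so $\Phi$ is a function of $A$, and hence an even function of $X$. It satisfies $\|\Phi\|_F=1$ and $\frac1n\E\|X\Phi\|_F^2\ge\lambda$. Let $\Phi_d$ be its Hermite component of degree $2d$, put $a_d:=\|\Phi_d\|_2$, and define $a_d'$ likewise from $\Phi'$. By Theorem \ref{main} and Proposition \ref{spiked}, with $r=0$,
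\begin{equation}\label{lower}
\frac1{2k}\E\,\epsilon^2(F,G)\ge1-\E\tr\Phi\Phi'-o(1)\ge1-\sum_d\rho^{2d}\,\frac{a_d^2+a_d'^2}2-o(1).
\end{equation}
By compactness and symmetry, it suffices to prove that $1-\sum_d\rho^{2d}\hat a_d^2\ge\cE(\lambda)$ whenever $a_d\to\hat a_d$ for every $d$ along a subsequence.

Fix $D$, and write $\Phi=\Phi_{\le}+\Phi_{>}$ with $\Phi_\le:=\sum_{d\le D}\Phi_d$. By (\ref{ladder}) and (\ref{isom}), along the subsequence,
\[
\limsup\tfrac1n\|X\Phi_\le\|_2^2\le J(\hat a),\qquad
\limsup\tfrac1n\E\langle X\Phi_\le,X\Phi_>\rangle\le\sqrt c\,\hat a_D\hat a_{D+1}.
\]
Also $\|X\|_\op^2/n\to\lambda_+$ in $L^2$, and $\Phi_>$ is bounded in $L^4$ by (\ref{hyper}). Hence
\[
\limsup\tfrac1n\|X\Phi_>\|_2^2\le\lambda_+\Big(1-\sum_{d\le D}\hat a_d^2\Big).
\]
Letting $D\to\infty$, we obtain $\lambda\le J(\hat a)+\lambda_+(1-|\hat a|^2)$.

Now add to $\hat a$ the sequence that equals $\sqrt{(1-|\hat a|^2)/L}$ for $L\le d<2L$ and is zero elsewhere. As $L\to\infty$, the norm of the sum tends to $1$, its $J$-value tends to $J(\hat a)+\lambda_+(1-|\hat a|^2)\ge\lambda$, and its objective value in (\ref{Edef}) tends to $1-\sum_d\rho^{2d}\hat a_d^2$. The continuity of $\cE$ gives the desired inequality.

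\emph{The upper bound.} Define polynomials by $\pi_{-1}:=0$, $\pi_0:=1$ and
\begin{equation}\label{rec}
x\,\pi_d(x)=\sqrt c\,\pi_{d+1}(x)+(c+{\bf 1}_{d\ge1})\,\pi_d(x)+\sqrt c\,\pi_{d-1}(x).
\end{equation}
Define also $H_0:=I_n/\sqrt n$, $K_{-1}:=0$, $K_d:=\ell H_d/\sqrt m$ and $H_{d+1}:=\ell'K_d/\sqrt n$. Then $H_d$ and $K_d$ have pure Hermite degrees $2d$ and $2d+1$. By (\ref{ladder}) and (\ref{isom}), their $L^2$ norms tend to $1$, and
\[
n^{-1/2}XH_d=\sqrt c\,K_d+K_{d-1}+o(1),\qquad n^{-1/2}X^TK_d=H_{d+1}+\sqrt c\,H_d+o(1)
\]
in $L^2$. Multiplication by $X/\sqrt n$ or $X^T/\sqrt n$ is uniformly bounded on polynomials of bounded degree. So the $H_d$ satisfy (\ref{rec}) up to $o(1)$, with $A/n$ in place of $x$. By induction, $H_d=n^{-1/2}\pi_d(A/n)+o(1)$.

By continuity of $\cE$, there is a finitely supported unit sequence $a$ with $J(a)>\lambda$ and $\sum_d(1-\rho^{2d})a_d^2<\cE(\lambda)+\delta$. Put $\pi:=\sum_da_d\pi_d$, $F_0:=n^{-1/2}\pi(A/n)\Omega$ and $G_0:=n^{-1/2}\pi(B/n)\Omega$. Averaging first over $\Omega$, we find
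\[
\frac1k\E\|F_0\|_F^2\to1,\qquad\frac{\E\|XF_0\|_F^2}{kn}\to J(a),\qquad\frac{\E\|F_0-G_0\|_F^2}{2k}\to\sum_d(1-\rho^{2d})a_d^2 .
\]
Given $A$, the mean of $F_0^TF_0$ is $\frac1n\tr\pi(A/n)^2\cdot I_k$. This converges in $L^2$ to a constant by the Marchenko--Pastur law, and the constant must be $I_k$. The conditional variances of the entries are at most $2n^{-2}\tr\pi(A/n)^4$. Hence $F_0^TF_0\to I_k$ in $L^2$, and so $\|\pol(F_0)-F_0\|_F\to0$ in $L^4$. Since $\|X\|_\op/\sqrt n$ is bounded in $L^4$, the three limits persist after whitening. The same holds for $G_0$. $\qed$

\section{Illustrations \label{illus}}

The first three illustrations are in the setting of Section \ref{tale}.

\subsection{A first illustration: the shape of the frontier}

\begin{proposition}\label{shape}
Let $\lambda=\lambda_+-\eta\sqrt c$ with $0<\eta\le\frac12$. Then $\cE(\lambda)\ge1-\eta/(1-\rho^2)^2$. Moreover, $\cE(\lambda)$ is within universal constant factors of $\min\{1,(1-\rho^2)/\sqrt\eta\}$.
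\end{proposition}

\noindent{\bf Proof of Proposition \ref{shape}:} For a unit sequence $a$, expanding the squares gives
\[
\lambda_+-J(a)=(1+\sqrt c)\,a_0^2+\sqrt c\sum_{d\ge0}(a_{d+1}-a_d)^2 .
\]
If $J(a)\ge\lambda$, the Cauchy--Schwarz inequality thus yields $a_d^2\le(d+1)\eta$. Summing against $\rho^{2d}$ proves the first claim. With $L:=\lfloor(2\eta)^{-1/2}\rfloor$, we also get $\sum_{d<L}a_d^2\le\frac12$, so $\cE(\lambda)\ge\frac12(1-\rho^{2L})$. In the other direction, let $L':=\lceil\pi/\sqrt\eta\rceil$ and take $a_d$ proportional to $\sin(\pi d/L')$ for $0\le d\le L'$. Then $a_0=0$ and $\sum_d(a_{d+1}-a_d)^2=4\sin^2(\pi/2L')\le\eta$, so $\cE(\lambda)\le1-\rho^{2L'}$. $\qed$

\medskip
By Theorem \ref{frontier}, any whitened reports whose fidelities tend to $\lambda_+$ therefore have $\E\,\epsilon^2\to2k$, the largest possible value. At that fidelity, no separate method avoids the incommensurability phenomenon.

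\subsection{A second illustration: a cubic filter}

Let $c=1$ and $\rho=.99$. Whitened PCA has limiting fidelity $4$, and its normalized error $\frac1{2k}\E\,\epsilon^2$ tends to $1$. Now take $a=(1,2,2,1)/\sqrt{10}$, for which (\ref{rec}) gives $\pi(x)=x(x-1)(x-2)/\sqrt{10}$. The limiting fidelity is $J(a)=3.5$, and the limiting normalized error is at most
\[
1-\tfrac1{10}(1+4\rho^2+4\rho^4+\rho^6)<.03 .
\]
So three multiplications of a shared seed by the Gram matrix keep seven eighths of the fidelity of PCA, and remove $97$ percent of its square fitting-error.

\subsection{A third illustration: the price of separateness}

Suppose that the scientists pool their data, and both report the leading $k$ right singular vectors of $X+Y$. The fitting-error is then zero. Since $X-Y$ is independent of $X+Y$, the fidelities tend to
\[
\lambda=\tfrac{1+\rho}2\lambda_++\tfrac{1-\rho}2c=\lambda_+-\tfrac12(1-\rho)(1+2\sqrt c).
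\]
By Proposition \ref{shape}, at this same fidelity the best separate embeddings have normalized error of order $\sqrt{1-\rho}$, as $\rho\to1$ with $c$ fixed. The unreduced data have $\|X-Y\|_F^2/(\|X\|_F^2+\|Y\|_F^2)\to1-\rho$. Thus, at this fidelity, separate reduction must magnify the discrepancy between the data sets by a factor that is unbounded as the measurements improve.

\subsection{A fourth illustration: spiked covariance}

One of the examples in \cite{FSPP} has $\Cov({\bf X})=\Cov({\bf Y})=\diag(1,.7,\ldots,.7)$ and $\Cov({\bf X},{\bf Y})=.6\,I$, and the phenomenon appears there at $k=2$. Let $m/n\to c\in(0,\infty)$. After rescaling, Proposition \ref{spiked} applies with $r=1$. By Theorem \ref{main}, for every $k\ge2$ it is asymptotically optimal to spend one coordinate on a multiple of the first principal component, and the others on a filtered shared seed. The same holds with $r$ principal components for any $r<k$ spikes, whatever their strengths, and for any cross-covariance with canonical correlations bounded away from one.

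\section{Summary and discussion}

Theorem \ref{main} reduces the design of separate embeddings to the choice of a profile over the principal components. For given profiles, whenever $\E\kappa_r\to0$, no nonlinear or randomized function of the Gram matrices asymptotically improves on the seeded spectral embedding (\ref{sharp}). The proof also shows that the final Procrustes rotation is needed only for the first $r$ coordinates, since the seed has already aligned the others.

Theorem \ref{frontier} solves the remaining optimization for spherical covariance. It divides the incommensurability phenomenon into two parts. The amount $\cE(\lambda)$ is forced by separateness at fidelity $\lambda$, and any excess over it is due to the method.

Our results have limits. The data are Gaussian, the dimension $k$ is fixed, and we have not sought a useful value of the constant $C$. The comparison preserves the criteria (\ref{fid}), but not necessarily others such as raw stress. It does not cover methods that exploit a common coordinate system for the features. For non-spherical covariance we have identified the optimal family, but have not computed the best profile; overlap formulas such as those of \cite{BBP} are the natural input for that computation.

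\end{document}
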